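# 2D compressed learning after a 45° rotation: low-rank restricted isometries from bilinear random projections

Claude

*Autonomous unpublished manuscript*

**Abstract**
A bilinear projection $X\mapsto AXB^T$ is a cheap way to compress matrix data. However, whenever it compresses it annihilates a rank-one matrix, so it cannot have the restricted isometry property (RIP) on which 2D compressed learning was based. We show that one fixed permutation of the entries, a rotation by 45° on the discrete torus, removes this obstruction. Consider $d\times d$ matrices of rank at most $r$, independent Gaussian factors and a fixed distortion. We take $d$ odd, and other sizes are padded with zeros. After the rotation, a single bilinear projection has the RIP with high probability using $O(rd\log^{10}d)$ measurements. A sum of $O(\log^5 d)$ bilinear projections attains the optimal number $O(rd)$, whereas without the rotation this requires $\Omega(d/r)$ terms. In both cases the factors have $O(r^{1/2}d^{3/2}\log^5d)$ entries in total. As a consequence, one draw of the measurement map gives a risk bound for a compressed support matrix machine under every distribution on bounded matrices of rank at most $r$.

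**Keywords** 2D compressed learning · Bilinear random projection · Kronecker compressed sensing · Restricted isometry property · Support matrix machine

## 1 Introduction

Many classification problems have matrices as inputs, such as images and multichannel recordings. The support matrix machine (SMM) (Luo et al. 2015) exploits this form by penalizing the nuclear norm of the weight matrix. When the inputs are large, one would like to acquire and store only a compressed version of them. Calderbank et al. (2009) showed that the restricted isometry property (RIP) makes it possible to learn linear classifiers from compressed data.

For $d\times d$ matrices of rank at most $r$, a dense Gaussian map has the RIP with $O(rd)$ measurements, which is optimal (Recht et al. 2010; Candès and Plan 2011). That map has order $rd^3$ entries, far more than the matrix it compresses. Kronecker compressed sensing (KCS) (Duarte and Baraniuk 2012) avoids this cost by measuring $AXB^T$. Ma and Chen (2019) combined KCS with the SMM. They argued that a bilinear projection inherits the low-rank RIP from its factors, at the price of order $rd^{3/2}\log d$ measurements.

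That RIP cannot hold. If $A$ has fewer rows than columns, then $Au=0$ for some $u\ne0$, and every matrix $uv^T$ is mapped to zero. The question behind their work therefore remains: can a Kronecker product be a restricted isometry for low-rank matrices, and must it use more measurements than a dense map?

Earlier structured constructions do not answer this. Random Pauli measurements need $O(rd\log^6d)$ rows (Liu 2011), and recent fast transforms attain $O(rd)$ rows in a range of parameters (Chiclana 2026). These maps can be cheaper to apply than ours, but they are not bilinear projections. Rank-one projections allow recovery from $O(rd)$ measurements but lack the usual RIP at that size (Cai and Zhang 2015).

Two works are closer. Dasarathy et al. (2015) recover a sparse matrix from $AXB^T$ when its nonzero entries are spread over the rows and columns. Iwen et al. (2021) obtain a modewise RIP for higher-order tensors of low multilinear rank by first merging modes. For a matrix, merging the modes gives back the vectorized map.

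In this paper we make all low-rank matrices well spread at once. We rearrange the entries so that wrapped antidiagonals become rows and wrapped diagonals become columns, and then apply Gaussian factors. For distortion $\delta$, one bilinear projection then needs $O(\delta^{-4}rd\log^{10}d)$ measurements. If the rotated matrix is repeated $O(\delta^{-1}\log^5d)$ times along a block diagonal, one bilinear projection of the enlarged matrix needs only $O(\delta^{-2}rd)$ measurements. For $r\ge2$ and $\delta\le1/2$, this order is optimal among all linear maps until it reaches $d^2$. To our knowledge, these are the first Kronecker product measurements with the RIP on all low-rank matrices at optimal or nearly optimal size.

The number of measurements is the product of the output sizes of the two factors. Each factor must therefore work with about $\sqrt{rd}$ rows on a set of dimension about $rd$, and a direct union bound does not suffice. We use a Fourier identity for the Schatten 4-norm to show that the rotated set is small in the spectral norm. A chaining argument then converts this into the RIP.

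Section 2 fixes notation and collects the tools we cite. Section 3 introduces the rotation and proves the RIP. Section 4 gives the learning guarantee, and Sect. 5 concludes.

## 2 Preliminaries

### 2.1 Notation

We write $|a|$ for the Euclidean norm of a vector and $\langle X,Y\rangle=\mathrm{tr}(X^TY)$. The spectral, Frobenius, nuclear and Schatten $p$-norms are $\|X\|$, $\|X\|_F$, $\|X\|_*$ and $\|X\|_p$. The quantity $\|X\|_{(s)}$ is the Euclidean norm of the $s$ largest singular values, padded with zeros if necessary, and $\|X\|_{(0)}=0$.

A *standard Gaussian* matrix has independent $N(0,1)$ entries. The letters $C,c$ denote positive absolute constants that may change from line to line.

For a linear map $\Phi$ on $\mathbb R^{d\times d}$, the constant $\delta_r(\Phi)$ is the least $\delta$ such that

$$(1-\delta)\|X\|_F^2\le\|\Phi(X)\|_F^2\le(1+\delta)\|X\|_F^2\qquad\text{whenever }\operatorname{rank}X\le r .$$

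### 2.2 Support matrix machine

The data domain is

$$\mathcal X=\{(X,y):X\in\mathbb R^{d\times d},\ \operatorname{rank}X\le r,\ \|X\|_F\le R,\ y\in\{-1,1\}\}.$$

For a distribution on $\mathcal X$ and parameters $\lambda,\tau>0$, the hinge loss and the spectral elastic net penalty are

$$H(W)=\mathbb E\,(1-y\langle W,X\rangle)_+,\qquad \Omega(W)=\tfrac12\|W\|_F^2+\tau\|W\|_* .$$

The SMM minimizes the empirical version of $H(W)+\lambda\Omega(W)$.

### 2.3 Tools from probability

Facts (T1)–(T3) are standard; see Ledoux and Talagrand (1991), Talagrand (2014) and Vershynin (2018).

**(T1) Concentration.** A Lipschitz function $f$ of a standard Gaussian matrix exceeds $\mathbb Ef+u\operatorname{Lip}(f)$ with probability at most $e^{-u^2/2}$. Hence $q$ functions with Lipschitz constants at most $\rho$ satisfy $\mathbb E\max f\le\max\mathbb Ef+\rho\sqrt{2\log q}$.

Suppose that for each $n\ge0$ we have a family $\mathcal F_n$ of at most $2^{2^n}$ Lipschitz functions. A union bound gives a random variable $\Lambda\ge1$ with $\mathbb E\Lambda\le C$ such that

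$$f\le\mathbb Ef+\Lambda\,2^{n/2}\operatorname{Lip}(f)\qquad\text{for all } n \text{ and all } f\in\mathcal F_n. \tag{1}$$

**(T2) Gaussian inequalities.** Let $g$ be a standard Gaussian vector and $G$ a standard Gaussian matrix with $k$ rows.

- *Chevet–Gordon.* $\mathbb E\|GM\|\le\|M\|_F+\sqrt k\|M\|$.
- *Hanson–Wright.* With probability at least $1-2e^{-u}$, $|g^TMg-\operatorname{tr}M|\le C(\sqrt u\|M\|_F+u\|M\|)$.
- *Dual Sudakov.* For a norm $\nu$, the Euclidean unit ball contains an $\eta$-net for $\nu$ of size at most $\exp(C(\mathbb E\nu(g))^2/\eta^2)$.
- *Sudakov–Fernique.* If the $L_2$ increments of one centered Gaussian process are bounded by those of another, then so is its expected supremum.

**(T3) Chaining.** For a bounded set $T$ in a normed space, $\gamma_2(T)$ is the infimum of $\sup_{Y\in T}\sum_{n\ge0}2^{n/2}\operatorname{diam}\mathcal P_n(Y)$. The infimum is over nested partitions with $|\mathcal P_0|=1$ and $|\mathcal P_n|\le2^{2^n}$, and $\mathcal P_n(Y)$ is the cell containing $Y$. Up to constants, one may instead use distances to sets of these cardinalities.

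Dudley's bound states that $\gamma_2(T)\le C\int_0^\infty\sqrt{\log N(T,\varepsilon)}\,d\varepsilon$, where $N$ is the covering number. For a set of matrices, put

$$w(T)=\mathbb E\sup_{Y\in T}|\langle G,Y\rangle|,\qquad \gamma(T)=\gamma_2(T,\|\cdot\|)+\sup_{Y\in T}\|Y\|,$$

with $G$ standard Gaussian of matching size. The majorizing measure theorem gives $\gamma_2(T,\|\cdot\|_F)\le Cw(T)$.

**(T4) Krahmer, Mendelson and Rauhut (2014, Theorem 3.1, integrated).** For a bounded set $\mathcal S$ of matrices and a standard Gaussian $G$ with $k$ rows,

$$\mathbb E\sup_{M\in\mathcal S}\big|\|GM\|_F^2-k\|M\|_F^2\big|\le C\gamma(\mathcal S)\Big(\gamma(\mathcal S)+\sqrt k\sup_{M\in\mathcal S}\|M\|_F\Big).$$

**(T5) Bandeira, Boedihardjo and van Handel (2023, Corollary 2.2 and Lemma 2.5).** Let $\Xi$ be a $d\times d$ matrix with centered, jointly Gaussian entries, where $d\ge2$. Let $\sigma^2=\max(\|\mathbb E\Xi\Xi^T\|,\|\mathbb E\Xi^T\Xi\|)$, and let $v^2$ be the spectral norm of the covariance matrix of its $d^2$ entries. Then

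$$\mathbb E\|\Xi\|\le C(\sigma+v\log^{3/2}d).$$

## 3 2D compressed learning after a rotation

### 3.1 Rotated Kronecker compressed sensing

We first record two elementary lower bounds. The first applies to every linear map, and the second to bilinear projections of the original matrix.

**Theorem 1** *Let $1\le r\le d$.*

*(a) Let $\Phi:\mathbb R^{d\times d}\to\mathbb R^m$ be linear. If $m<rd$, then $\Phi$ annihilates a nonzero matrix of rank at most $r$. If $r\ge2$ and $\delta_r(\Phi)\le\delta$ with $0<\delta\le1/2$, then $m\ge\min\{d^2/16,\ rd/(32\delta^2)\}$.*

*(b) Let $\Phi(X)=\sum_{\ell=1}^LA_\ell XB_\ell^T$ with arbitrary $A_\ell,B_\ell\in\mathbb R^{k\times d}$. If $\delta_1(\Phi)\le1/2$, then $Lk^2\ge d^2/3$.*

*Proof* (a) The matrices supported on $r$ given columns form a space of dimension $rd$, which proves the first claim.

For the second, put $E=\Phi^*\Phi-I$. The principal submatrix of $E$ on any such space has spectral norm at most $\delta$, and so has squared Frobenius norm at most $rd\delta^2$. For a uniformly random set of $r$ columns, each entry of $E$ lies in this submatrix with probability at least $r^2/(2d^2)$. Thus $\|E\|_F^2\le2d^3\delta^2/r$.

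On the other hand, $\Phi^*\Phi$ has rank at most $m$ and trace at least $d^2/2$. If $m\le d^2/16$, then

$$\|E\|_F\ge \frac{d^2}{2\sqrt m}-d\ge \frac{d^2}{4\sqrt m}.$$

Comparing the two bounds proves the claim.

(b) Each output entry has the form $\langle N_{ij},X\rangle$ with $\operatorname{rank}N_{ij}\le L$. Testing on rank-one matrices gives $\|N_{ij}\|^2\le3/2$. Therefore

$$\tfrac12d^2\le\sum_{x,y}\|\Phi(e_xe_y^T)\|_F^2=\sum_{i,j}\|N_{ij}\|_F^2\le\tfrac32Lk^2.\qquad\square$$

Thus $k^2=O(rd)$ measurements force $L=\Omega(d/r)$ terms. Regrouping the matrix into blocks does not give the right order either. If a $\sqrt d\times\sqrt d$ block becomes one column and $r\le\sqrt d$, then the left factor of a single projection must be injective on a space of dimension $r\sqrt d$. This gives $k^2\ge r^2d$.

From now on $d\ge3$ is odd and indices lie in $\mathbb Z_d$. A $d_1\times d_2$ matrix can be padded with zeros to an odd size $d\le\max(d_1,d_2)+2$, which changes neither its rank nor its norm.

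**Definition 1** The *rotation* of $X\in\mathbb R^{d\times d}$ is the matrix

$$\mathcal R(X)_{s,t}=X_{s+t,\;s-t},\qquad s,t\in\mathbb Z_d .$$

Since $d$ is odd, $\mathcal R$ permutes the entries. For independent standard Gaussian $A_\ell,B_\ell\in\mathbb R^{k\times d}$, the *rotated KCS map* is

$$\Phi(X)=\frac1{k\sqrt L}\sum_{\ell=1}^LA_\ell\,\mathcal R(X)\,B_\ell^T\ \in\mathbb R^{k\times k}. \tag{2}$$

Put $A=[A_1,\dots,A_L]$ and $B=[B_1,\dots,B_L]$. Then $\Phi(X)=k^{-1}AYB^T$ with $Y=L^{-1/2}I_L\otimes\mathcal R(X)$. So for every $L$, the map is a fixed arrangement of the data followed by one Kronecker product.

### 3.2 Restricted isometry property for rotated Kronecker measurements

The following theorem is our main result.

**Theorem 2** *There are absolute constants $C_0,c>0$ with the following property. Let $d\ge3$ be odd, $r\ge1$ and $0<\delta<1$. If*

$$k\ge C_0\,\delta^{-1}\sqrt{rd}\qquad\text{and}\qquad kL\ge C_0\,\delta^{-2}\sqrt{rd}\,\log^5d, \tag{3}$$

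*then the map (2) satisfies $\delta_r(\Phi)\le\delta$ with probability at least $1-3e^{-c\delta^2k}$.*

The two extreme choices in (3) are as follows.

| Number of terms $L$ | Measurements $k^2$ | Compresses when |
|---|---|---|
| $1$ | $O(\delta^{-4}rd\log^{10}d)$ | $r\le c\,\delta^4d/\log^{10}d$ |
| $\lceil\delta^{-1}\log^5d\rceil$ | $O(\delta^{-2}rd)$ | $r\le c\,\delta^2d$ |

The second row matches Theorem 1(a). In both rows the factors have $2Lkd=O(\delta^{-2}r^{1/2}d^{3/2}\log^5d)$ entries. When $k\le d$, applying $\Phi$ takes $O(Lkd^2)=O(\delta^{-2}r^{1/2}d^{5/2}\log^5d)$ operations. For a dense Gaussian map, both costs are of order $\delta^{-2}rd^3$.

The proof uses a deviation bound for bilinear projections. For independent standard Gaussian vectors $a_i,b_i$, define

$$\omega(T)=\sup_{z\in\mathbb R^k,\ |z|\le1}\ \mathbb E\sup_{Y\in T}\Big|\sum_{i=1}^kz_i\,a_i^TYb_i\Big| .$$

**Theorem 3** *Let $T\subset\mathbb R^{D\times D}$ be a nonempty set of matrices of unit Frobenius norm. Let $A,B\in\mathbb R^{k\times D}$ be independent standard Gaussian matrices. Then*

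$$\mathbb E\sup_{Y\in T}\big|\|AYB^T\|_F-k\big|\le C\big(w(T)+\omega(T)+\sqrt k\,\gamma(T)\big). \tag{4}$$

*Moreover,*

$$\mathbb E\sup_{Y\in T}\big|\|AY\|_F-\sqrt k\big|+\mathbb E\sup_{Y\in T}\big|\|YB^T\|_F-\sqrt k\big|\le C\gamma(T). \tag{5}$$

*Proof* See "Appendix 1". □

We apply this to

$$T_{r,L}=\{L^{-1/2}I_L\otimes\mathcal R(X):\ \operatorname{rank}X\le r,\ \|X\|_F=1\}.$$

The decisive parameter is $\gamma$. Without the rotation and with $L=1$, it is at least of order $\sqrt d$. We show that the rotation reduces it to about $(rd)^{1/4}$.

For $a,b\in\mathbb R^d$, let $M(a,b)=\mathcal R^{-1}(ab^T)$. Then

$$M(a,b)_{s+t,\,s-t}=a_sb_t,\qquad a^T\mathcal R(X)b=\langle X,M(a,b)\rangle,\qquad\|M(a,b)\|_F=|a||b| .$$

This matrix is the entrywise product of a cyclic Hankel matrix and a circulant matrix. Bose and Mukherjee (2014) studied limiting spectra of such products when both factors are random. We need a bound that is uniform in one of the factors.

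**Lemma 1** *For all $a,b$ we have $\|M(a,b)\|_4=\|M(b,a)\|_4$. The norm $\nu(a)=\sup_{|b|\le1}\|M(a,b)\|_4$ satisfies $\nu(a)\le|a|$ and*

$$\mathbb E\,\nu(g)\le C\kappa,\qquad\text{where }\kappa=(d\log d)^{1/4}.$$

*Proof* The bound $\nu(a)\le|a|$ follows from $\|\cdot\|_4\le\|\cdot\|_F$. Write $M=M(a,b)$. If the position $(x,y)$ corresponds to $(s,t)$, then $(x+2h,y)$ corresponds to $(s+h,t+h)$. Hence

$$(MM^T)_{x,\,x+2h}=\sum_{s+t=x}a_sa_{s+h}\,b_tb_{t+h}.$$

For fixed $h$ this is a cyclic convolution. Introduce the ambiguity function $\hat a(h,\xi)=\sum_sa_sa_{s+h}e^{2\pi\mathrm i s\xi/d}$. Parseval's identity gives

$$\|M\|_4^4=\|MM^T\|_F^2=\frac1d\sum_{h,\xi}|\hat a(h,\xi)|^2|\hat b(h,\xi)|^2,\qquad\frac1d\sum_{h,\xi}|\hat b(h,\xi)|^2=|b|^4 .$$

The first formula is symmetric in $a$ and $b$. Separating the term $(h,\xi)=(0,0)$, we get

$$\nu(a)^4\le\frac{|a|^4}d+\max_{(h,\xi)\ne(0,0)}|\hat a(h,\xi)|^2 .$$

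For $(h,\xi)\ne(0,0)$ we have $\hat g(h,\xi)=g^TUg$ with $U$ unitary and traceless. The real and imaginary parts of $U$ have spectral norm at most $1$ and Frobenius norm at most $\sqrt d$. By the Hanson–Wright inequality and a union bound, the maximum has expectation at most $Cd\log d$. Finally, $\mathbb E|g|^4/d=d+2$. □

Lemma 1 controls the entropy of the test matrices $M(a,b)$, and we now pass to the entropy of the data. This is a form of duality of entropy (Bourgain et al. 1989), a principle also used by Liu (2011). We give a direct proof that adapts the mistake-bound covering argument of Zhang (2002) to several scales.

**Lemma 2** $\ \gamma(T_{r,L})\le CL^{-1/2}(rd)^{1/4}\log^{9/4}d$.

*Proof* *Step 1: nets of test matrices.* Let $\mathcal M=\{M(a,b):|a|,|b|\le1\}$, so that $\|\mathcal R(X)\|=\sup_{M\in\mathcal M}\langle X,M\rangle$. For vectors in the unit ball, Lemma 1 gives

$$\|M(a,b)-M(a',b')\|_4\le\nu(a-a')+\nu(b-b').$$

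By the dual Sudakov inequality and the volumetric bound, $\mathcal M$ has $2^{-j}$-nets $\mathcal M_j$ in $\|\cdot\|_4$ with $\mathcal M_0=\{0\}$ and

$$\log|\mathcal M_j|\le C\min(\kappa^24^j,\ dj).$$

For $j\ge1$ put $\eta_j=3\cdot2^{-j}$. Let $\mathcal D_j$ consist of those elements of $\mathcal M_j-\mathcal M_{j-1}$ whose Schatten 4-norm is at most $\eta_j$. Every $M\in\mathcal M$ is a convergent sum $\sum_{j\ge1}D_j$ with $D_j\in\mathcal D_j$. Define

$$l_j=j+\log|\mathcal D_j|,\qquad S=\sum_{j\ge1}\eta_j\sqrt{l_j}.$$

Each term with $j\le\log_2d$ is at most $C\kappa$, and the other terms have sum at most $C$. Thus $1\le S\le C\kappa\log d$.

*Step 2: a short description of each data matrix.* The function $\psi(\Theta)=\frac12\|\Theta\|_4^2$ satisfies

$$\psi(\Theta+D)\le\psi(\Theta)+\langle\nabla\psi(\Theta),D\rangle+\tfrac32\|D\|_4^2. \tag{6}$$

This is the known smoothness of the Schatten 4-norm (Ball et al. 1994). To check it, put $f(t)=\|\Theta+tD\|_4^4$. Hölder's inequality gives $f''\le12\sqrt f\,\|D\|_4^2$, so $(\frac12\sqrt f)''\le3\|D\|_4^2$ wherever $f>0$.

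Fix $\varepsilon>0$ and $X$ with $\|X\|_{4/3}\le1$, and start from $\Theta=0$. Suppose that $\|\mathcal R(X-\nabla\psi(\Theta))\|>\varepsilon$. By Step 1, there are $j\ge1$ and $D\in\mathcal D_j$ with

$$\langle X-\nabla\psi(\Theta),D\rangle>\varepsilon\eta_j\sqrt{l_j}/S .$$

Replace $\Theta$ by $\Theta+\mu_jD$, where $\mu_j=\varepsilon\sqrt{l_j}/(3S\eta_j)$, and repeat. By (6), this step lowers the potential $\psi(\Theta)-\langle X,\Theta\rangle$ by at least

$$\mu_j\,\frac{\varepsilon\eta_j\sqrt{l_j}}S-\frac32\mu_j^2\eta_j^2=\frac{\varepsilon^2l_j}{6S^2}.$$

The potential starts at $0$ and is always at least $\frac12\|\Theta\|_4^2-\|\Theta\|_4\ge-\frac12$. So the procedure stops, and the numbers $l_j$ that it uses have sum at most $3S^2/\varepsilon^2$. At the end, $\mathcal R(\nabla\psi(\Theta))$ is within $\varepsilon$ of $\mathcal R(X)$ in the spectral norm.

*Step 3: counting.* The final $\Theta$ is determined by the sequence of pairs $(j,D)$. We have $\sum_j|\mathcal D_j|e^{-l_j}=\sum_je^{-j}<2/3$. Hence the number of sequences whose $l_j$ sum to at most $u$ is at most $e^u\sum_{n\ge0}(2/3)^n=3e^u$. It follows that

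$$\mathcal K=\{\mathcal R(X):\|X\|_{4/3}\le1\}$$

is covered by $3\exp(3S^2/\varepsilon^2)$ spectral norm balls of radius $\varepsilon$.

The set $\mathcal K$ lies in the Frobenius unit ball, so $(3/\varepsilon)^{d^2}$ balls also suffice for $\varepsilon\le1$. Dudley's bound gives

$$\gamma(\mathcal K)\le1+C\int_0^{1/d}d\sqrt{\log(3/\varepsilon)}\,d\varepsilon+C\int_{1/d}^1\frac S\varepsilon\,d\varepsilon\le C\kappa\log^2d .$$

A matrix of rank at most $r$ and unit Frobenius norm has $\|X\|_{4/3}\le r^{1/4}$. Tensoring with $L^{-1/2}I_L$ multiplies spectral norms by $L^{-1/2}$. The lemma follows. □

**Lemma 3** $\ w(T_{r,L})\le2\sqrt{rd}\ $ *and* $\ \omega(T_{r,L})\le C\sqrt{rd}\,\big(1+L^{-1/2}\log^{3/2}d\big)$.

*Proof* The map $X\mapsto L^{-1/2}I_L\otimes\mathcal R(X)$ is a Frobenius isometry, and $\|X\|_*\le\sqrt r$ on the set in question. So $w(T_{r,L})\le\sqrt r\,\mathbb E\|G\|\le2\sqrt{rd}$, where $G$ is $d\times d$.

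Now fix $|z|\le1$, and split $a_i,b_i\in\mathbb R^{Ld}$ into blocks $a_{i\ell},b_{i\ell}\in\mathbb R^d$. For $Y=L^{-1/2}I_L\otimes\mathcal R(X)$,

$$\sum_iz_i\,a_i^TYb_i=\langle X,\Xi\rangle,\qquad\Xi=L^{-1/2}\sum_{i,\ell}z_i\,M(a_{i\ell},b_{i\ell}).$$

This is at most $\sqrt r\|\Xi\|$ in absolute value.

Condition on the $a_{i\ell}$. Then $\Xi$ is a Gaussian series with coefficients $L^{-1/2}z_iM(a_{i\ell},e_t)$. The matrix $M(a,e_t)$ carries the vector $a$ on one wrapped diagonal, so

$$\sum_tM(a,e_t)M(a,e_t)^T=\sum_tM(a,e_t)^TM(a,e_t)=|a|^2I .$$

In the notation of (T5), $\sigma^2=L^{-1}\sum_{i,\ell}z_i^2|a_{i\ell}|^2$, and so $\mathbb E\sigma^2\le d$.

Different wrapped diagonals of $\Xi$ are conditionally independent, and each has covariance $L^{-1}\sum_{i,\ell}z_i^2a_{i\ell}a_{i\ell}^T$. Therefore

$$\mathbb Ev^2\le L^{-1}\,\mathbb E\big\|[a_{11},\dots,a_{1L}]\big\|^2\le C(1+d/L).$$

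Apply (T5), average over the $a_{i\ell}$, and use $\log^{3/2}d\le C\sqrt d$. □

*Proof of Theorem 2* Let $T=T_{r,L}$ and $\mathcal E=\sup_{Y\in T}\big|\|AYB^T\|_F-k\big|$. By (4), Lemmas 2 and 3, and (3),

$$\frac{\mathbb E\,\mathcal E}k\le C\left[\frac{\sqrt{rd}}k+\Big(\frac{\sqrt{rd}}k\cdot\frac{\sqrt{rd}\log^3d}{kL}\Big)^{1/2}+\Big(\frac{\sqrt{rd}\log^{9/2}d}{kL}\Big)^{1/2}\right]\le\frac{C\delta}{\sqrt{C_0}} .$$

We also have $\gamma(T)\le C\sqrt{k/C_0}$. Choose $C_0$ so large that $\mathbb E\,\mathcal E\le\delta k/9$ and, by (5), both $\mathbb E\sup_Y\|AY\|_F$ and $\mathbb E\sup_Y\|YB^T\|_F$ are at most $2\sqrt k$.

We now apply (T1) three times.

1. The function $B\mapsto\sup_Y\|YB^T\|_F$ is $1$-Lipschitz. It is at most $3\sqrt k$ except with probability $e^{-k/2}$.
2. For such $B$, the variable $\mathcal E$ is $3\sqrt k$-Lipschitz in $A$. So $\mathcal E\le\mathbb E_A\mathcal E+\delta k/9$ except with probability $e^{-c\delta^2k}$.
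3. The function $B\mapsto\mathbb E_A\mathcal E$ is $2\sqrt k$-Lipschitz. So $\mathbb E_A\mathcal E\le\mathbb E\,\mathcal E+\delta k/9$ except with probability $e^{-c\delta^2k}$.

Outside the three exceptional events, $\mathcal E\le\delta k/3$. Thus $|\|\Phi(X)\|_F-1|\le\delta/3$ for every $X$ of rank at most $r$ with $\|X\|_F=1$. This gives $\delta_r(\Phi)\le\delta$. □

The usual consequences of the RIP now hold for (2). For example, apply Theorem 2 with rank $5r$ and $\delta<1/10$. Nuclear norm minimization then recovers every matrix of rank at most $r$ from its measurements (Recht et al. 2010, Theorem 3.3).

## 4 Theoretical results for learning

The learner sees $N$ independent pairs $(\Phi(X_i),y_i)$. We define the *compressed SMM* by

$$\tilde W=\arg\min_W\ \frac1N\sum_{i=1}^N\big(1-y_i\langle\Phi(W),\Phi(X_i)\rangle\big)_++\lambda\Omega(W). \tag{7}$$

This is the ordinary SMM applied to the back-projections $\Phi^*\Phi(X_i)$. A new input is classified from its measurements by the $k\times k$ matrix $\Phi(\tilde W)$. Unlike Ma and Chen (2019), we penalize $W$ in the original coordinates, because the rotation does not preserve the nuclear norm. Write

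$$H_\Phi(W)=\mathbb E\big(1-y\langle\Phi(W),\Phi(X)\rangle\big)_+,\qquad p(W)=\|W\|_F+\|W\|_*/\sqrt r .$$

**Theorem 4** *Let $d\ge3$ be odd, let $0<\delta<1$, and suppose that (3) holds with $2r$ in place of $r$. With probability at least $1-3e^{-c\delta^2k}$, the map (2) has both of the following properties.*

*(a) For every $W\in\mathbb R^{d\times d}$ and every $X$ of rank at most $r$,*

$$|\langle\Phi(W),\Phi(X)\rangle-\langle W,X\rangle|\le\delta\,p(W)\|X\|_F .$$

*(b) For every distribution on $\mathcal X$, all $\lambda,\tau>0$ and every $0<\eta<1$, with probability at least $1-\eta$ over the sample,*

$$H_\Phi(\tilde W)\le\inf_{W_0}\big[H(W_0)+\lambda\Omega(W_0)+\delta R\,p(W_0)\big]+C\beta R\sqrt{\frac{\log(2/\eta)}N},$$

*where $\beta=\sqrt{2/\lambda}+1/(\lambda\tau\sqrt r)$.*

*Proof* See "Appendix 2". □

The distribution in (b) may depend on $\Phi$. For a guarantee of this kind, $rd$ linear measurements are necessary. With fewer, Theorem 1(a) gives a matrix $X_0$ in the kernel with rank at most $r$ and $\|X_0\|_F=R$. Take $y$ uniform and $X=yX_0$. The classifier $X_0/R^2$ has zero hinge loss, while every predictor based on the measurements has hinge loss at least $1$. This lower bound does not apply when the distribution is fixed before the map is drawn.

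## 5 Conclusion

A bilinear projection that compresses a matrix in its usual arrangement cannot have the low-rank RIP. We have shown that this failure is caused by the arrangement. After a fixed rotation, at fixed distortion and with Gaussian factors:

1. One bilinear projection has the RIP with $O(rd\log^{10}d)$ measurements.
2. A sum of $O(\log^5d)$ projections has the RIP with the optimal $O(rd)$ measurements.
3. One draw of the map supports compressed SMM learning for all distributions on bounded matrices of rank at most $r$.

We do not know whether $L=1$ already suffices for $O(rd)$ measurements. We have not optimized the constants or tested the construction numerically.

## Appendices

### Appendix 1: The Proof of Theorem 3

Talagrand's general bound for chaos processes involves the functional $\gamma_1$ in the spectral norm. As in Krahmer et al. (2014), our aim is to avoid that functional. We split each chaining increment of $YB^T$ into a low-rank part and a part of small spectral norm. Fact (T4) handles the second part, and a Gaussian comparison handles the first.

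**Lemma 4** *Let $\mathcal S$ and $G$ be as in (T4), let $\alpha>0$, and put $\theta=\sup_{M\in\mathcal S}|\sqrt k\|M\|_F-\alpha|$. Then*

$$\mathbb E\sup_{M\in\mathcal S}\big|\|GM\|_F-\alpha\big|\le C(\gamma(\mathcal S)+\theta).$$

*Proof* Put $u=\gamma(\mathcal S)+\theta$ and $\zeta=\sup_M|\|GM\|_F^2-\alpha^2|$. By (T4), $\mathbb E\zeta\le Cu(u+\alpha)$. The supremum in the statement is at most $\min(\zeta/\alpha,\sqrt\zeta)$. Use the first bound if $u\le\alpha$ and the second otherwise. □

Taking $\alpha=\sqrt k$, and applying the lemma to $T$ and to its transpose, proves (5).

**Lemma 5** *Let $\mathcal S$ be a bounded set of $k\times D$ matrices, and let $A$ be a standard Gaussian $k\times D$ matrix. Then*

$$\mathbb E\sup_{Q\in\mathcal S,\ U\in O(k)}\langle A,UQ\rangle\le\sqrt3\ \mathbb E\sup_{Q\in\mathcal S}\langle A,Q\rangle+4\sqrt{3k}\,\sup_{Q\in\mathcal S}\|Q\|_* .$$

*Proof* Put $\bar Q=(QQ^T)^{1/2}$. Since $\|(U-U')Q\|_F=\|(U-U')\bar Q\|_F$, the triangle inequality gives

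$$\|UQ-U'Q'\|_F\le\|Q-Q'\|_F+\|U\bar Q-U'\bar Q'\|_F+\|\bar Q-\bar Q'\|_F .$$

Let $G,G'$ be $k\times k$ standard Gaussian matrices, independent of each other and of $A$. By the Sudakov–Fernique inequality, the left side of the statement is at most

$$\sqrt3\ \mathbb E\sup_{Q,U}\big(\langle A,Q\rangle+\langle G,U\bar Q\rangle+\langle G',\bar Q\rangle\big).$$

The last two terms have sum at most $(\|G\|+\|G'\|)\|Q\|_*$, and $\mathbb E\|G\|\le2\sqrt k$. □

*Proof of (4)* By monotone convergence we may assume that $T$ is finite. Put $\Gamma=w(T)+\sqrt k\,\gamma(T)$.

*Step 1: a chain.* Take nearly optimal partitions for $\gamma_2(T,\|\cdot\|_F)$ and for $\gamma_2(T,\|\cdot\|)$. Intersect them and shift the index by one. Once $2^{2^n}\ge|T|$ with $n\ge1$, use the partition into singletons.

Choose a representative in each cell, and let $\pi_nY$ be the representative of the level-$n$ cell of $Y$. Put $\Delta_0=\pi_0Y$ and $\Delta_n=\pi_nY-\pi_{n-1}Y$. Then $Y=\sum_n\Delta_n$ is a finite sum, and $(\Delta_0,\dots,\Delta_n)$ takes at most $2^{2^n}$ values as $Y$ varies. By (T3) and $w(T)\ge c$,

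$$\sup_{Y\in T}\sum_n2^{n/2}\epsilon_n\le C\Gamma,\qquad\text{where }\epsilon_n=\|\Delta_n\|_F+\sqrt k\|\Delta_n\|. \tag{8}$$

*Step 2: splitting the increments.* Let $s_n=\lfloor2^n/k\rfloor$, so that $ks_n\le2^n\le k(s_n+1)$. The function $B\mapsto\|\Delta_nB^T\|_{(s_n+1)}$ is $\|\Delta_n\|$-Lipschitz. By the Chevet–Gordon inequality, its mean is at most $\sqrt{s_n+1}\,\epsilon_n$. So (1) gives $\Lambda_B\ge1$ with $\mathbb E\Lambda_B\le C$ such that, for all $Y$ and $n$,

$$\|\Delta_nB^T\|_{(s_n+1)}\le2\Lambda_B\sqrt{s_n+1}\,\epsilon_n .$$

Write $\Delta_nB^T=P_n+F_n$, where $P_n$ consists of the first $s_n$ terms of the singular value decomposition. Then

$$\|F_n\|\le2\Lambda_B\epsilon_n,\qquad\|P_n\|_F\le3\Lambda_B\sqrt{s_n}\,\epsilon_n. \tag{9}$$

Thus $YB^T=P+F$, where $P=\sum_nP_n$ and $F=\sum_nF_n$. Define

$$\rho_B=\sup_Y\sum_n\|\Delta_nB^T\|_{(s_n)},\qquad\rho_A=\sup_Y\sum_n\|A\Delta_n\|_{(s_n)} .$$

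By (8), (9) and the same argument for $A$,

$$\sqrt k\,(\mathbb E\rho_A+\mathbb E\rho_B)\le C\Gamma. \tag{10}$$

*Step 3: the part $F$.* Condition on $B$. The partial sums $\sum_{j\le n}F_j$ take at most $2^{2^n}$ values, and one value when $n=0$. Using them as approximating sets, (8) and (9) show that $\mathcal S=\{F(Y):Y\in T\}$ has $\gamma(\mathcal S)\le C\Lambda_B\Gamma$.

Since $\|P\|_F\le\rho_B$, we also have

$$\sup_Y\big|\sqrt k\|F\|_F-k\big|\le\sqrt k\,\sup_Y\big|\|YB^T\|_F-\sqrt k\big|+\sqrt k\,\rho_B .$$

Apply Lemma 4 with $\alpha=k$, and average over $B$ using (5) and (10). This gives

$$\mathbb E\sup_Y\big|\|AF\|_F-k\big|\le C\Gamma. \tag{11}$$

It remains to prove that $\mathbb E\sup_Y\|AP\|_F\le C(\Gamma+\omega(T))$.

*Step 4: the part $P$.* Consider the $k\times k$ diagonal matrices with nonnegative, nonincreasing entries and unit Frobenius norm. Let $\mathcal N$ be a $\frac12$-net of this set, contained in it, with $|\mathcal N|\le5^k$. By the singular value decomposition,

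$$\|AP\|_F\le2\sup\{\langle AP,Z\rangle:\ Z=U\Sigma V^T,\ \Sigma\in\mathcal N,\ U,V\in O(k)\}.$$

Let $\Sigma_n$ keep the first $\min(s_n,k)$ diagonal entries of $\Sigma$, and put $Z_n=U\Sigma_nV^T$. Then $\|Z-Z_n\|\le(s_n+1)^{-1/2}$, and

$$\langle AP,Z\rangle=\sum_n\langle AP_n,Z-Z_n\rangle-\sum_n\langle AF_n,Z_n\rangle+\sum_n\langle A\Delta_nB^T,Z_n\rangle. \tag{12}$$

We bound the first two sums conditionally on $B$.

The function $A\mapsto\|AP_n\|_*$ is $\|P_n\|_F$-Lipschitz. Its mean is at most $\sqrt{s_nk}\,\|P_n\|_F$, because $\operatorname{rank}P_n\le s_n$.

The function $A\mapsto\|AF_n\|_{(s_n)}$ is $\|F_n\|$-Lipschitz. Its mean is at most $2\sqrt{s_nk}\,\|F_n\|$, by the Chevet–Gordon inequality and because $F_n$ has $k$ columns.

By (1) and (9), there is therefore a variable $\Lambda$ with $\mathbb E_A\Lambda\le C$ such that, for all $Y$, $Z$ and $n$,

$$|\langle AP_n,Z-Z_n\rangle|+|\langle AF_n,Z_n\rangle|\le\frac{\|AP_n\|_*}{\sqrt{s_n+1}}+\|AF_n\|_{(s_n)}\le C\Lambda\Lambda_B\,2^{n/2}\epsilon_n .$$

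By (8), the first two sums in (12) have expected supremum at most $C\Gamma$.

*Step 5: removing the singular vectors of $Z$.* For $\Sigma\in\mathcal N$, let $S_\Sigma$ be the supremum over $Y,U,V$ of the third sum in (12). That sum equals $\langle A,UQ\rangle$, where

$$Q=\sum_n\Sigma_nV^TB\Delta_n^T,\qquad\|Q\|_*\le\sum_n\|\Sigma\|_F\|B\Delta_n^T\|_{(s_n)}\le\rho_B .$$

Hence $S_\Sigma$ is $\rho_B$-Lipschitz in $A$. Symmetrically, it is $\rho_A$-Lipschitz in $B$, so $\mathbb E_AS_\Sigma$ is $\mathbb E\rho_A$-Lipschitz in $B$. Applying (T1) first in $A$ and then in $B$, and using (10), we obtain

$$\mathbb E\max_{\Sigma\in\mathcal N}S_\Sigma\le\max_{\Sigma\in\mathcal N}\mathbb ES_\Sigma+C\Gamma. \tag{13}$$

Fix $\Sigma$. Lemma 5, applied conditionally on $B$, removes $U$. The remaining process is

$$\langle A,Q\rangle=\langle B,VQ'\rangle,\qquad Q'=\sum_n\Sigma_nA\Delta_n,\qquad\|Q'\|_*\le\rho_A .$$

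A second application of Lemma 5, now conditionally on $A$, removes $V$. With (10), this gives

$$\begin{aligned}\mathbb ES_\Sigma&\le3\,\mathbb E\sup_Y\sum_n\langle A\Delta_nB^T,\Sigma_n\rangle+C\Gamma\\&\le3\,\mathbb E\sup_Y\langle AYB^T,\Sigma\rangle+3\,\mathbb E\sup_Y\sum_n|\langle A\Delta_nB^T,\Sigma-\Sigma_n\rangle|+C\Gamma .\end{aligned} \tag{14}$$

The first expectation on the last line is at most $\omega(T)$.

For the second, $\langle A\Delta_nB^T,\Sigma-\Sigma_n\rangle$ is a bilinear form in two independent Gaussian vectors, with matrix $(\Sigma-\Sigma_n)\otimes\Delta_n$. Let $u\ge1$. By the Hanson–Wright inequality, except with probability $2e^{-u2^n}$ its absolute value is at most

$$Cu\Big(2^{n/2}\|\Delta_n\|_F+\frac{2^n\|\Delta_n\|}{\sqrt{s_n+1}}\Big)\le Cu\,2^{n/2}\epsilon_n .$$

Take a union bound over $n$ and over the at most $2^{2^n}$ values of $\Delta_n$, and integrate in $u$. By (8), the second expectation is at most $C\Gamma$.

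Combining (12)–(14) gives $\mathbb E\sup_Y\|AP\|_F\le C(\Gamma+\omega(T))$. Since $AYB^T=AP+AF$, this and (11) prove (4). □

### Appendix 2: The Proof of Theorem 4

*Proof* We work on the event $\delta_{2r}(\Phi)\le\delta$ supplied by Theorem 2. The passage from the RIP to a risk bound follows the approach of Calderbank et al. (2009).

(a) Let $W'$ and $X$ have rank at most $r$. Normalizing them and applying the RIP to their sum and difference gives

$$|\langle\Phi(W'),\Phi(X)\rangle-\langle W',X\rangle|\le\delta\|W'\|_F\|X\|_F .$$

Split the singular value decomposition of $W$ into consecutive groups of $r$ terms, so that $W=\sum_{j\ge1}W_j$. Since $\|W_{j+1}\|_F\le\|W_j\|_*/\sqrt r$, we have $\sum_j\|W_j\|_F\le p(W)$. Summing over $j$ proves (a). The same splitting gives $\|\Phi(W)\|_F\le\sqrt2\,p(W)$.

(b) Let $\hat J$ be the objective in (7), let $J=H_\Phi+\lambda\Omega$, and let $\mathcal W=\{W:\lambda\Omega(W)\le1\}$. Since $\hat J(0)=1$, the minimizer $\tilde W$ lies in $\mathcal W$.

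On $\mathcal W$ we have $p(W)\le\beta$, so $\|\Phi(W)\|_F\le\sqrt2\beta$. Every data matrix satisfies $\|\Phi(X)\|_F\le\sqrt2R$. The scores are therefore bounded by $2\beta R$, and their class has Rademacher complexity at most $C\beta R/\sqrt N$. The hinge function is $1$-Lipschitz. By the standard uniform bound (Bartlett and Mendelson 2002), with probability at least $1-\eta$,

$$\sup_{W\in\mathcal W}|J(W)-\hat J(W)|\le\varepsilon_N:=C\beta R\sqrt{\log(2/\eta)/N}.$$

For $W_0\in\mathcal W$, the optimality of $\tilde W$ and part (a) give

$$H_\Phi(\tilde W)\le J(\tilde W)\le J(W_0)+2\varepsilon_N\le H(W_0)+\lambda\Omega(W_0)+\delta R\,p(W_0)+2\varepsilon_N .$$

For $W_0\notin\mathcal W$, comparison with $0$ gives $H_\Phi(\tilde W)\le1+2\varepsilon_N\le\lambda\Omega(W_0)+2\varepsilon_N$. □

## References

Ball, K., Carlen, E. A., & Lieb, E. H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. *Inventiones Mathematicae*, *115*, 463–482.

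Bandeira, A. S., Boedihardjo, M. T., & van Handel, R. (2023). Matrix concentration inequalities and free probability. *Inventiones Mathematicae*, *234*, 419–487.

Bartlett, P. L., & Mendelson, S. (2002). Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, *3*, 463–482.

Bose, A., & Mukherjee, S. S. (2014). Bulk behavior of Schur–Hadamard products of symmetric random matrices. *Random Matrices: Theory and Applications*, *3*(2).

Bourgain, J., Pajor, A., Szarek, S. J., & Tomczak-Jaegermann, N. (1989). On the duality problem for entropy numbers of operators. In *Geometric aspects of functional analysis*, Lecture Notes in Mathematics 1376. Springer.

Cai, T. T., & Zhang, A. (2015). ROP: Matrix recovery via rank-one projections. *Annals of Statistics*, *43*(1), 102–138.

Calderbank, R., Jafarpour, S., & Schapire, R. (2009). Compressed learning: Universal sparse dimensionality reduction and learning in the measurement domain. Technical report.

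Candès, E. J., & Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Transactions on Information Theory*, *57*(4), 2342–2359.

Chiclana, R. (2026). Randomly permuted orthogonal products and fast dimension reduction. arXiv:2608.18557.

Dasarathy, G., Shah, P., Bhaskar, B. N., & Nowak, R. D. (2015). Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, *61*(3), 1373–1388.

Duarte, M. F., & Baraniuk, R. G. (2012). Kronecker compressive sensing. *IEEE Transactions on Image Processing*, *21*(2), 494–504.

Iwen, M. A., Needell, D., Perlmutter, M., & Rebrova, E. (2021). Modewise operators, the tensor restricted isometry property, and low-rank tensor recovery. arXiv:2109.10454.

Krahmer, F., Mendelson, S., & Rauhut, H. (2014). Suprema of chaos processes and the restricted isometry property. *Communications on Pure and Applied Mathematics*, *67*(11), 1877–1904.

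Ledoux, M., & Talagrand, M. (1991). *Probability in Banach spaces*. Springer.

Liu, Y.-K. (2011). Universal low-rank matrix recovery from Pauli measurements. In *Advances in neural information processing systems 24*.

Luo, L., Xie, Y., Zhang, Z., & Li, W. J. (2015). Support matrix machines. In *Proceedings of the 32nd international conference on machine learning* (pp. 938–947).

Ma, D., & Chen, S. (2019). 2D compressed learning: Support matrix machine with bilinear random projections. *Machine Learning*, *108*, 2035–2060.

Recht, B., Fazel, M., & Parrilo, P. A. (2010). Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. *SIAM Review*, *52*(3), 471–501.

Talagrand, M. (2014). *Upper and lower bounds for stochastic processes*. Springer.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge University Press.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, *2*, 527–550.
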